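# Sharp bounds on the auxiliary kernel in a hybrid iterative method for mixed equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid method of Latif, Al-Mazrooei, Alofi and Yao combines Euclidean steps with an equilibrium resolvent generated by a $\sigma$-strongly convex kernel with $\nu$-Lipschitz derivative. Their convergence theorem assumes that this resolvent is firmly nonexpansive. We drop that assumption, absorb the forward term of the equilibrium step into the bifunction, and determine how large $\kappa=\nu/\sigma$ may be. Suppose that the equilibrium problem and the Euclidean steps satisfy angle conditions with constants $\theta_1,\theta_2\in(0,1)$ at a common solution. Then the method converges strongly if
$$\kappa<\frac{1+\theta_1}{1-\theta_1}\cdot\frac{1+\theta_2}{1-\theta_2}.$$
For every larger $\kappa$ than this bound, we construct a smooth kernel and strongly monotone linear data in the plane for which the method has an attracting cycle. When the resolvent is a Bregman projection and the angle conditions hold without error terms, the sharp boundary is instead $\arcsin\frac{\kappa-1}{\kappa+1}=\arcsin\theta_1+\arcsin\theta_2$.

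**MSC:** 47H05; 47H09; 47J25; 65K15

**Keywords:** mixed equilibrium problem; Bregman resolvent; firmly nonexpansive mapping; variational inclusion; periodic orbit

## 1 Introduction and formulations

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $B(p,\rho)$ denotes a closed ball. The function $\varphi:C\to\mathbf R$ is convex and lower semicontinuous. The bifunction $\Theta:C\times C\to\mathbf R$ is monotone, vanishes on the diagonal, is upper hemicontinuous in its first argument, and is convex and lower semicontinuous in its second. For $y\in C$ put
$$My=\{m\in H:\ \Theta(y,z)+\varphi(z)-\varphi(y)\ge\langle m,z-y\rangle\ \ \forall z\in C\}.$$
The mixed equilibrium problem asks for a point of $\mathrm{MEP}(\Theta,\varphi)=M^{-1}0$.

For $0<\sigma<\nu$, let $\mathcal K(\sigma,\nu)$ be the class of $\sigma$-strongly convex functions $K:H\to\mathbf R$ with $\nu$-Lipschitz derivative, and write $\kappa=\nu/\sigma$. Following Ceng and Yao [2], a kernel $K\in\mathcal K(\sigma,\nu)$ defines a resolvent $S_r$, $r>0$, by
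$$y=S_rx\iff K'x-K'y\in rMy. \tag{1.1}$$

In 2014, Latif *et al.* [1] used this resolvent in an algorithm that also handles variational inclusions, a system of generalized equilibria and fixed point constraints:
$$\begin{cases}u_n=S_{r_n}x_n,\\ z_n=J_{R_N,\lambda_{N,n}}(I-\lambda_{N,n}B_N)\cdots J_{R_1,\lambda_{1,n}}(I-\lambda_{1,n}B_1)u_n,\\ k_n=\delta_nz_n+(1-\delta_n)Z^nz_n,\\ x_{n+1}=\alpha_n(u+\gamma f(x_n))+\beta_nk_n+[(1-\beta_n)I-\alpha_n(I+\mu V)]W_nGk_n.\end{cases}\tag{1.2}$$
The data are described in Section 2. In [1] the first line reads $u_n=S_{r_n}(I-r_nA)x_n$. We absorb $\langle Ax,y-x\rangle$ into $\Theta$, which leaves the class of problems unchanged; Remark 2.1 explains why.

The weak convergence theorem [1, Theorem 3.1] places no bound on $\kappa$, but it assumes that $S_r$ is firmly nonexpansive. That assumption makes $S_r$ an ordinary resolvent, so that all steps of (1.2) use the same geometry. Without it the method can fail for every non-Euclidean kernel (Theorem 4.2(b)). We ask how far from Euclidean the kernel may be if the problem has some regularity.

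Let $U_n:C\to H$ be the Euclidean part of (1.2), that is, the mapping $u_n\mapsto\beta_nk_n+(1-\beta_n)W_nGk_n$. We measure regularity at a common solution $p$ by two constants $\theta_1,\theta_2\in(0,1)$:
$$\langle m,y-p\rangle\ge\theta_1\|m\|\|y-p\|,\qquad y\in C,\ m\in My, \tag{1.3}$$
$$\begin{aligned}&\theta_2\big(\|y-p\|+\|U_ny-p\|\big)\|y-U_ny\|\\&\qquad\le\|y-p\|^2-\|U_ny-p\|^2+\varepsilon_n(1+\|y-p\|^2),\qquad y\in C,\end{aligned} \tag{1.4}$$
where $\varepsilon_n\ge0$ and $\sum\varepsilon_n<\infty$. With $\theta_1=\theta_2=0$ both conditions would be automatic. Positive constants arise from strongly monotone Lipschitz operators, and from bounded problems whose solution sets have interior points (Lemma 2.3). Put
$$\Lambda(\theta)=\frac{1+\theta}{1-\theta},\qquad\psi=\arcsin\frac{\kappa-1}{\kappa+1}.$$
Our results are as follows.

* Under (1.3) and (1.4), algorithm (1.2) converges strongly if $\kappa<\Lambda(\theta_1)\Lambda(\theta_2)$. It can have an attracting cycle if $\kappa>\Lambda(\theta_1)\Lambda(\theta_2)$ (Theorems 3.1 and 4.1).
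* If also $\Theta=0$, $\varphi=0$ and $\varepsilon_n=0$, it converges strongly if $\psi<\arcsin\theta_1+\arcsin\theta_2$. It can converge to a nonsolution if $\psi>\arcsin\theta_1+\arcsin\theta_2$ (Theorems 3.2 and 4.2).

For $\theta_1=\theta_2=\frac12$, the two critical values of $\kappa$ are $9$ and $7+4\sqrt3$. For $\theta_1=\theta_2=1/\sqrt2$, projections tolerate every $\kappa$, whereas general equilibrium problems do not. Sharpness refers to the class $\mathcal K(\sigma,\nu)$, not to each kernel in it. We settle the case of equality only for strongly monotone $M$.

Censor and Elfving [3] asked whether different generalized projections can be used in one algorithm, and gave a fully simultaneous method. The naive sequential method is known to fail in general, and Byrne [4] repaired it by relaxing the steps with a dominating kernel. Variable metric and variable kernel methods [5, 6] limit the growth of the distance from one step to the next by summable factors, which excludes perpetual alternation between two geometries. Mismatched linear metrics in the proximal gradient method are studied in [7]. Closest to our second result is the local theorem of Lewis, Luke and Malick [8] on inexact alternating projections, in which the angular error must be smaller than the angle between the two sets. Theorem 3.2 is a global counterpart in which one projection is replaced by $U_n$.

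We know of no earlier version of the product bound or of its sharpness. The construction of the cycle uses convex interpolation, as in Taylor, Hendrickx and Glineur [9]. Rotationally symmetric planar cycles were used for the heavy-ball method by Goujaud, Taylor and Dieuleveut [10].

## 2 Preliminaries

Standard facts about monotone, averaged and proximal mappings are taken from [11]. We keep the following hypotheses from [1].

* **(A1)** $K\in\mathcal K(\sigma,\nu)$, the resolvents $S_r$ are defined on all of $H$, and $\inf r_n>0$.
* **(A2)** $R_i$ is maximal monotone with domain in $C$, and $J_{R_i,\lambda}=(I+\lambda R_i)^{-1}$. The mapping $B_i:C\to H$ is $\eta_i$-inverse strongly monotone, and $\lambda_{i,n}$ stays in a compact subset of $(0,2\eta_i)$.
* **(A3)** $Z:C\to C$ is uniformly continuous and
$$\|Z^nx-Z^ny\|^2\le(1+\gamma_n)\|x-y\|^2+k\|(I-Z^n)x-(I-Z^n)y\|^2+c_n,$$
where $0\le k<\inf\delta_n\le\sup\delta_n<1$ and $\gamma_n,c_n\ge0$ are summable.
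* **(A4)** $G:C\to C$ is the composition of two averaged forward–backward mappings that encodes the system of generalized equilibria in [1]. In particular, $G$ is averaged. The $W_n$ are the $W$-mappings of nonexpansive mappings $T_n$ on $H$, with weights in $(0,b]$, $b<1$.
* **(A5)** $f$ is Lipschitz, $V$ is bounded and linear, $u\in H$ and $\gamma,\mu\ge0$. The sequence $\alpha_n\in(0,1)$ is summable, and $\beta_n$ stays in a compact subset of $(0,1)$.

Put
$$\Omega_0=\bigcap_i(B_i+R_i)^{-1}0\cap\operatorname{Fix}Z\cap\operatorname{Fix}G\cap\bigcap_n\operatorname{Fix}T_n,\qquad\Omega=\Omega_0\cap M^{-1}0.$$
We assume that $\Omega\ne\emptyset$ and fix $p\in\Omega$. The $W_n$ are nonexpansive, fix $\bigcap\operatorname{Fix}T_n$, and converge pointwise to a mapping $W$ with exactly this fixed point set [12].

By Minty's argument, $m\in My$ if and only if $y\in C$ and $\Theta(z,y)+\varphi(y)-\varphi(z)\le\langle m,y-z\rangle$ for all $z\in C$. Hence $M$ is monotone and has closed graph. The letter $L$ will denote constants independent of $n$.

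**Remark 2.1** An explicit step $I-r_nA$ is not consistent with a general kernel. Take $H=C=\mathbf R$, $K(x)=x^2$, $\Theta=0$, $\varphi(x)=x^2/2$, $Ax=x-1$, $r_n=1$, and let the other constraints be trivial. Then $S_r=\frac2{2+r}I$ is firmly nonexpansive and $S_1(I-A)\equiv\frac23$. The iterates tend to $\frac23$, although the only solution is $\frac12$. Thus [1, Theorem 3.1] needs a further compatibility condition when $A\neq0$.

**Lemma 2.1** *Let $x,y\in H$ and $m=K'x-K'y$. There are $a,b\in H$ with*
$$x-y=a+b,\qquad m=\nu a+\sigma b,\qquad\langle a,b\rangle\ge0.\tag{2.1}$$
*Consequently*
$$\Big\|m-\frac{\nu+\sigma}2(x-y)\Big\|\le\frac{\nu-\sigma}2\|x-y\|,\tag{2.2}$$
*and for $x\ne y$ the angle between $m$ and $x-y$ is at most $\psi$. Moreover, $S_r$ is $\kappa$-Lipschitz.*

*Proof* By the Baillon–Haddad theorem, $(K'-\sigma I)/(\nu-\sigma)$ is firmly nonexpansive. Taking its increment for $a$ gives (2.1).The vector on the left of (2.2) is $\frac{\nu-\sigma}2(a-b)$, and $\|a-b\|\le\|a+b\|$. This proves (2.2), from which the angle bound follows.

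Finally, let $y=S_rx$ and $y'=S_rx'$. Monotonicity of $M$ gives
$$\sigma\|y-y'\|^2\le\langle K'y-K'y',y-y'\rangle\le\langle K'x-K'x',y-y'\rangle\le\nu\|x-x'\|\|y-y'\|.\qquad\square$$

**Lemma 2.2** *For $y\in C$ and $q\in\Omega_0$,*
$$\|U_ny-q\|^2\le(1+\gamma_n)\|y-q\|^2+c_n.\tag{2.3}$$
*The iterates satisfy*
$$\|x_{n+1}-U_nu_n\|\le L\alpha_n(1+\|x_n-p\|).\tag{2.4}$$
*If $x_n\to w$ and $u_n\to w$, then $w\in\Omega$.*

*Proof* Let $y=y^0,y^1,\dots,y^N=z$ be the successive forward–backward images of $y$, and put $v=\delta_nz+(1-\delta_n)Z^nz$. The identity for the squared norm of a convex combination and (A3) give
$$\|v-q\|^2\le(1+\gamma_n)\|z-q\|^2+c_n-(1-\delta_n)(\delta_n-k)\|z-Z^nz\|^2,$$
$$\|U_ny-q\|^2\le\beta_n\|v-q\|^2+(1-\beta_n)\|Gv-q\|^2-\beta_n(1-\beta_n)\|v-W_nGv\|^2.$$
The forward–backward mappings and $G$ are averaged, uniformly in $n$. Thus (2.3) holds even after subtracting from its right side a fixed positive multiple of
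$$\sum_i\|y^i-y^{i-1}\|^2+\|z-Z^nz\|^2+\|v-Gv\|^2+\|v-W_nGv\|^2.\tag{2.5}$$
Since $\|u_n-p\|\le\kappa\|x_n-p\|$, these estimates and (A5) also give (2.4).

Suppose that $x_n,u_n\to w$. Then $U_nu_n\to w$, so (2.5), evaluated at $y=u_n$, tends to zero. All intermediate points therefore tend to $w$. Closedness of the graphs gives $0\in Mw$ and $-B_iw\in R_iw$. We also get $Gw=w=Ww$.

Since $k<1$ and $z_n\to w$, (A3) implies $Z^nz_n-Z^nw\to0$. Hence $Z^nw\to w$, and continuity gives $Zw=w$. $\square$

When $\varepsilon_n=0$, condition (1.4) says that $T=U_n$ satisfies, with $\theta=\theta_2$,
$$\theta\|y-Ty\|\le\|y-p\|-\|Ty-p\|.\tag{2.6}$$

**Lemma 2.3** *Let $\theta\in(0,1)$ and $\rho>0$.*

(a) *Let $R:H\to H$ be $c$-strongly monotone and $(c/\theta)$-Lipschitz, with $Rp=0$. Then $R$ satisfies (1.3) with constant $\theta$, and its resolvents satisfy (2.6).*

(b) *A nonexpansive mapping that fixes $B(p,\theta\rho)$ pointwise satisfies (2.6) on $B(p,\rho)$.*

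(c) *Let $C\subset B(p,\rho)$. If $B(p,\theta_1\rho)\subset M^{-1}0$, then (1.3) holds. If $B(p,\theta_2\rho)\subset\Omega_0$, then (1.4) holds with $\varepsilon_n=L(\gamma_n+c_n)$.*

*Proof* Take $p=0$.

(a) The first assertion is immediate. If $y=z+\lambda Rz$ with $z\ne0$, then $\|y\|\ge\langle y,z\rangle/\|z\|\ge\|z\|+\theta\|y-z\|$. The case $z=0$ is trivial.

(b) Apply $\|Ty-q\|\le\|y-q\|$ to the point $q$ of norm $\theta\rho$ in the direction of $y-Ty$. This gives
$$2\theta\rho\|y-Ty\|\le\|y\|^2-\|Ty\|^2\le2\rho(\|y\|-\|Ty\|).$$

(c) For $m\in My$, monotonicity gives $\langle m,y\rangle\ge\sup_{\|q\|\le\theta_1\rho}\langle m,q\rangle=\theta_1\rho\|m\|$. This implies (1.3). The choice of $q$ in (b), applied to (2.3), gives
$$2\theta_2\rho\|y-U_ny\|\le\|y\|^2-\|U_ny\|^2+4\rho^2\gamma_n+c_n.$$
Since $\|y\|+\|U_ny\|\le2\rho+L(\gamma_n+c_n)$, (1.4) follows. $\square$

The Euclidean distance to $p$ may increase in the resolvent step, and the Bregman distance of $K$ may increase in the other steps. We therefore use an intermediate kernel.

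**Lemma 2.4** *Let $\kappa=\Lambda(\theta_1')\Lambda(\theta_2')$ with $\theta_1',\theta_2'\in(0,1)$. There are $d_1,d_2>0$ and a function $\Phi$, bounded above and below by positive multiples of $\|\cdot-p\|^2$, such that for all $x,y\in H$, with $m=K'x-K'y$,*
$$\Phi(x)-\Phi(y)\ge\frac\sigma2\|x-y\|^2+d_1\big(\langle m,y-p\rangle-\theta_1'\|m\|\|y-p\|\big),\tag{2.7}$$
$$\Phi(x)-\Phi(y)\ge d_2\big(\|x-p\|^2-\|y-p\|^2-\theta_2'(\|x-p\|+\|y-p\|)\|x-y\|\big).\tag{2.8}$$

*Proof* Take $p=0$. Choose $\tau>0$ with $(\nu+\tau)/(\sigma+\tau)=\Lambda(\theta_2')$, and put
$$\bar K=K+\frac\tau2\|\cdot\|^2,\qquad\Phi(x)=\bar K(0)-\bar K(x)+\langle\bar K'x,x\rangle.$$
Then $\frac{\sigma+\tau}2\|x\|^2\le\Phi(x)\le\frac{\nu+\tau}2\|x\|^2$, and
$$\Phi(x)-\Phi(y)=\big[\bar K(y)-\bar K(x)-\langle\bar K'x,y-x\rangle\big]+\langle\bar K'x-\bar K'y,y\rangle.$$
The bracket is at least $\frac\sigma2\|x-y\|^2$.

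Put $s=1+\tau/\nu$ and $t=1+\tau/\sigma$, so that $t/s=\Lambda(\theta_1')$. With $a,b$ as in (2.1),
$$\bar K'x-\bar K'y=s\nu a+t\sigma b=\frac{s+t}2\big(m+\theta_1'(\sigma b-\nu a)\big).$$
Since $\|\sigma b-\nu a\|\le\|m\|$, (2.7) follows with $d_1=(s+t)/2$.

Next let $z(r)=y+r(x-y)$. The function $r\mapsto\bar K'z(r)$ is Lipschitz, so it has a derivative $v(r)$ almost everywhere, and
$$\Phi(x)-\Phi(y)=\int_0^1\langle v(r),z(r)\rangle\,dr.$$
Put $d_2=(\nu+\sigma+2\tau)/4$. By (2.2), $\|v(r)-2d_2(x-y)\|\le2d_2\theta_2'\|x-y\|$. Now (2.8) follows from
$$2\int_0^1\langle x-y,z(r)\rangle\,dr=\|x\|^2-\|y\|^2,\qquad2\int_0^1\|z(r)\|\,dr\le\|x\|+\|y\|.\qquad\square$$

Interchanging $x$ and $y$ in (2.8) also shows that
$$|\Phi(x)-\Phi(y)|\le2d_2(\|x-p\|+\|y-p\|)\|x-y\|.\tag{2.9}$$

## 3 Strong convergence theorems

In this section $S_r$ is not assumed to be nonexpansive.

**Theorem 3.1** *Assume (A1)–(A5), and let (1.3) and (1.4) hold at $p\in\Omega$. If*
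$$\kappa<\Lambda(\theta_1)\Lambda(\theta_2),\tag{3.1}$$
*then for every $x_1\in H$ the sequence (1.2) converges strongly to a point of $\Omega$. If $M$ is strongly monotone, equality is also allowed in (3.1).*

*Proof* Write $\kappa=(\Lambda(\theta_1)\Lambda(\theta_2))^s$ with $0<s\le1$, and define $\theta_i'$ by $\Lambda(\theta_i')=\Lambda(\theta_i)^s$. Then $0<\theta_i'\le\theta_i$, with strict inequality under (3.1). Let $\Phi$ be given by Lemma 2.4.

By (1.1), (1.3) and (2.7),
$$\Phi(u_n)\le\Phi(x_n)-\frac\sigma2\|x_n-u_n\|^2-d_1\sigma(\theta_1-\theta_1')\|u_n-p\|\|x_n-u_n\|.\tag{3.2}$$
Apply (2.8) and (1.4) to the pair $u_n,U_nu_n$, and then use (2.4) and (2.9). We obtain
$$\begin{aligned}\Phi(x_{n+1})\le{}&\Phi(u_n)-d_2(\theta_2-\theta_2')\|u_n-p\|\|u_n-U_nu_n\|\\&+L(\varepsilon_n+\alpha_n)(1+\Phi(x_n)).\end{aligned}\tag{3.3}$$
The errors are summable. Hence $\Phi(x_n)$ and $\Phi(u_n)$ have a common finite limit, and the subtracted terms in (3.2) and (3.3) are summable. In particular $x_n-u_n\to0$.

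If $M$ is strongly monotone, the elements $(K'x_n-K'u_n)/r_n$ of $Mu_n$ tend to zero, which forces $u_n\to p$. Hence $x_n\to p$.

Now assume (3.1). If the common limit is zero, then again $x_n\to p$. Otherwise $\|u_n-p\|$ is eventually bounded away from zero, and so
$$\sum_n\big(\|x_n-u_n\|+\|u_n-U_nu_n\|\big)<\infty.$$
Together with (2.4), this gives $\sum\|x_{n+1}-x_n\|<\infty$. Thus $x_n$ and $u_n$ converge to the same point, which lies in $\Omega$ by Lemma 2.2. $\square$

Lemma 2.3(c) gives a criterion that involves only the sets and the kernel.

**Corollary 3.1** *Assume (A1)–(A5) and $B(p,\rho_0)\subset\Omega\subset C\subset B(p,\rho)$, where $0<\rho_0<\rho$. If*
$$\frac{\rho_0}\rho>\frac{\sqrt\kappa-1}{\sqrt\kappa+1},$$
*then every sequence (1.2) converges strongly to a point of $\Omega$.*

We turn to the case $\Theta=0$, $\varphi=0$. Here $M$ is the normal cone $N_C$, and $S_r$ is the Bregman projection $\Pi$ onto $C$.

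**Lemma 3.1** *Let $M=N_C$ satisfy (1.3), and let $\theta\in(0,1)$ satisfy $\psi<\arcsin\theta_1+\arcsin\theta$. If $y\in C$, $x\in H$ and*
$$\theta\|y-x\|\le\|y-p\|-\|x-p\|,$$
*then $\|\Pi x-p\|\le\|y-p\|$.*

*Proof* Take $p=0$, put $z=\Pi x$, and suppose that $\|z\|>\|y\|$. Since $\|y\|\ge\|x\|$, we have $x\ne z$. Let $e$ be the unit vector in the direction of $K'x-K'z\in N_C(z)$. The mapping
$$v\mapsto\hat v=(\xi_v,\eta_v)=\big(\langle v,e\rangle,\|v-\langle v,e\rangle e\|\big)$$
into the upper half-plane preserves norms and does not increase distances. Condition (1.3), normality of $e$ and Lemma 2.1 give, respectively,
$$\xi_z\ge\theta_1\|z\|,\qquad\xi_y\le\xi_z,\qquad\xi_z<\xi_x\ \text{ and }\ \eta_z-\eta_x\le(\xi_x-\xi_z)\tan\psi.$$

As $0<\xi_z<\xi_x\le\|y\|$, we may put $\eta=(\|y\|^2-\xi_z^2)^{1/2}$ and $Y=(\xi_z,\eta)$. Then $\|Y\|=\|y\|$, and the polar angle of $Y$ lies between those of $\hat x$ and $\hat y$. Hence $\|Y-\hat x\|\le\|y-x\|$, and
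$$\langle Y-\hat x,Y/\|Y\|\rangle\ge\|y\|-\|x\|\ge\theta\|Y-\hat x\|.$$
Also $\xi_z\ge\theta_1\|Y\|$. The angle between $Y-\hat x$ and $(1,0)$ is therefore at most
$$\arccos\theta+\arccos\theta_1<\pi-\psi.$$

On the other hand, $\eta_x\le\eta\le\eta_z$. So $Y-\hat x$ has first coordinate $-(\xi_x-\xi_z)<0$ and second coordinate in $[0,(\xi_x-\xi_z)\tan\psi]$. Its angle with $(1,0)$ is thus at least $\pi-\psi$, a contradiction. $\square$

**Theorem 3.2** *Assume (A1)–(A5) with $\Theta=0$ and $\varphi=0$. Let (1.3) and (1.4) hold at $p\in\Omega$ with $\varepsilon_n=0$. If*
$$\psi<\arcsin\theta_1+\arcsin\theta_2,$$
*then every sequence (1.2) converges strongly to a point of $\Omega$.*

*Proof* Choose $\theta<\theta_2$ as in Lemma 3.1, and then $c>0$ with $\theta_2-c\ge\theta(1+c)$. Put $e_n=\|u_n-U_nu_n\|$. By (2.6), $ce_n\le\|u_n-p\|$. Let $y$ be the point of the segment $[p,u_n]\subset C$ at distance $ce_n$ from $u_n$. Then
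$$\|y-p\|-\|U_nu_n-p\|\ge(\theta_2-c)e_n\ge\theta\|y-U_nu_n\|.$$
Lemma 3.1 gives $\|\Pi U_nu_n-p\|\le\|u_n-p\|-ce_n$. Since $\Pi$ is $\kappa$-Lipschitz, (2.4) yields
$$\|u_{n+1}-p\|\le\|u_n-p\|-ce_n+L\alpha_n(1+\|x_n-p\|).$$
We also have $\|x_{n+1}-p\|\le\|u_n-p\|+L\alpha_n(1+\|x_n-p\|)$.

It follows that $\max\{\|x_n-p\|,\|u_n-p\|\}$ is bounded and that $\sum e_n<\infty$. Thus $\sum\|x_{n+1}-u_n\|<\infty$. Finally,
$$\|u_{n+1}-u_n\|=\|\Pi x_{n+1}-\Pi u_n\|\le\kappa\|x_{n+1}-u_n\|.$$
So $u_n$ and $x_n$ converge to the same point, and Lemma 2.2 applies. $\square$

## 4 Sharpness of the bounds

In all examples we take $Z=I$, $G=P_C$ (the system of equilibria with zero data), $N=1$, $B_1=0$, $\varphi=0$, $f=0$, $u=0$, $V=I$, $\mu=r_n=\lambda_{1,n}=1$ and $\beta_n=\delta_n=\frac12$. The weights of $W_n$ equal $\frac12$.

The planar examples also satisfy the two auxiliary conditions (i) and (ii) of [1, Theorem 3.1]. The weak semicontinuity in (i) is automatic in finite dimensions. The coercivity in (ii) is trivial for bounded $C$, and in the linear example it follows from strong convexity of $K$.

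**Theorem 4.1** *Let $\theta_1,\theta_2\in(0,1)$ and $\nu/\sigma>\Lambda(\theta_1)\Lambda(\theta_2)$. On $H=\mathbf R^2$ there are a $C^\infty$ kernel $K\in\mathcal K(\sigma,\nu)$ and data satisfying (A1)–(A5), (1.3) and (1.4), with $p=0$ and $\varepsilon_n=0$, that have the following property. For $x_1$ in a nonempty open set, and every summable $\{\alpha_n\}$ with sufficiently small supremum, the sequence (1.2) is asymptotic to a nonconstant periodic sequence. The data can be chosen in either of two ways:*

(a) *$C=H$, and $M$ and $R_1$ are strongly monotone linear operators;*

(b) *$C=B(0,\rho)$, $B(0,\theta_1\rho)\subset M^{-1}0$ and $B(0,\theta_2\rho)\subset\Omega_0$ for some $\rho>0$.*

*Proof* Identify $H$ with $\mathbf C$, so that $\langle x,y\rangle=\operatorname{Re}(\bar xy)$. The orbit will zigzag around a circle. The resolvent steps raise the Euclidean distance to $0$, and the Euclidean steps raise the Bregman distance.

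*Step 1: the two edges.* Choose $\sigma<\sigma'<\nu'<\nu$ and $q_j>\sqrt{\Lambda(\theta_j)}$ with $\nu'/\sigma'=q_1^2q_2^2$. For $s\in(0,1)$ put
$$a_1=\frac s{q_2}+\frac i{q_1q_2},\quad b_1=-sq_2+iq_1q_2,\qquad a_2=-\frac s{q_2}+i,\quad b_2=sq_2+i.$$
Then
$$\langle a_1,b_1\rangle=\langle a_2,b_2\rangle=1-s^2>0,\qquad\langle a_1,b_2\rangle>0,\qquad\langle a_2,b_1\rangle>0.\tag{4.1}$$
The real parts cancel in pairs: $a_1+a_2=2ia_0$ and $b_1+b_2=2ib_0$, where $a_0,b_0>0$. Furthermore,
$$\begin{aligned}v_1&:=\nu'a_1+\sigma'b_1=\sigma'q_1q_2\big(s(q_1-q_1^{-1})+2i\big),\\ v_2&:=a_2+b_2=s(q_2-q_2^{-1})+2i.\end{aligned}$$
As $s\to1$, the ratio $\operatorname{Re}v_j/|v_j|$ tends to $(q_j^2-1)/(q_j^2+1)>\theta_j$. Fix $s<1$ such that
$$\operatorname{Re}v_j>\theta_j|v_j|,\qquad j=1,2.\tag{4.2}$$

*Step 2: two closed curves.* Let $\ell$ be a large integer, $h=\pi/\ell$ and $\zeta(t)=\operatorname{dist}(t,2h\mathbf Z)$. All limits in Steps 2–4 are taken as $\ell\to\infty$. Define the $2\pi$-periodic curves
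$$a(t)=e^{it}\Big(a_0+\frac{a_1-a_2}2\zeta(t)\Big),\qquad b(t)=e^{i\omega}e^{it}\Big(b_0+\frac{b_1-b_2}2\zeta(t)\Big).$$
For $\omega=0$ they are uniformly Lipschitz and converge uniformly to $a_0e^{it}$ and $b_0e^{it}$. Integration by parts then gives $\int_0^{2\pi}\bar b\,a'\,dt\to2\pi ia_0b_0$. We can therefore choose real numbers $\omega=\omega_\ell\to0$ that make this integral purely imaginary. With this choice,
$$g(t)=\int_0^t\langle b(r),a'(r)\rangle\,dr$$
is $2\pi$-periodic. The same integration by parts shows that $g\to0$ uniformly.

Let $j=1$ where $\zeta$ increases and $j=2$ where it decreases. Uniformly off the break points,
$$a'(t)=e^{it}(a_j+o(1)),\qquad b'(t)=e^{it}(b_j+o(1)).\tag{4.3}$$

*Step 3: the kernel.* We claim that for large $\ell$ and all $t_0,t$,
$$E(t_0,t):=g(t)-g(t_0)-\langle b(t_0),a(t)-a(t_0)\rangle\ge0.\tag{4.4}$$
By (4.1) and (4.3), there is $\eta\in(0,\pi)$, independent of large $\ell$, such that $\langle b'(r'),a'(r)\rangle>0$ whenever $|r-r'|\le\eta$ and the derivatives exist. Hence for $|t-t_0|\le\eta$,
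$$E(t_0,t)=\int_{t_0}^t\int_{t_0}^r\langle b'(r'),a'(r)\rangle\,dr'\,dr\ge0.$$
For $\eta\le|t-t_0|\le\pi$, the function $E$ converges uniformly to $a_0b_0(1-\cos(t-t_0))$, which is bounded away from zero. Periodicity completes the proof of (4.4).

Consider the finite convex function
$$\Psi(x)=\max_t\{g(t)+\langle b(t),x-a(t)\rangle\}.$$
By (4.4), $\Psi(a(t))=g(t)$ and $b(t)\in\partial\Psi(a(t))$. Thus $\operatorname{prox}_\Psi(a(t)+b(t))=a(t)$. A proximal mapping is nonexpansive and is the gradient of a convex function. Hence
$$K_0'=\sigma'I+(\nu'-\sigma')\operatorname{prox}_\Psi$$
is the derivative of some $K_0\in\mathcal K(\sigma',\nu')$, and
$$K_0'(a(t)+b(t))=\nu'a(t)+\sigma'b(t).\tag{4.5}$$

*Step 4: the operators.* For $n\in\mathbf Z$ put $P_n=a(nh)+b(nh)$, and set
$$w_1=\frac{K_0'P_1-K_0'P_0}{P_0},\qquad w_2=\frac{P_0-P_{-1}}{P_{-1}}.$$
By (4.3) and (4.5),
$$w_j/h\to v_j/(a_0+b_0).\tag{4.6}$$
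Fix $\ell$ so large that $\operatorname{Re}w_j>\theta_j|w_j|$, which is possible by (4.2). Shifting $t$ by $2h$ multiplies both curves by $e^{2ih}$. Therefore, for every $n$,
$$K_0'P_{2n+1}-K_0'P_{2n}=w_1P_{2n},\qquad P_{2n}=(1+w_2)P_{2n-1}.\tag{4.7}$$
The even and the odd points form two regular $\ell$-gons. Their radii differ, because $|1+w_2|>1$.

*Step 5: smoothing.* We now modify $K_0$ without changing its derivative at these points. Let $Q_n$ be the quadratic polynomial with the same value and derivative as $K_0$ at $P_n$, and with Hessian $\sigma'I$ for odd $n$ and $\nu'I$ for even $n$.

Take a smooth $\chi_0:\mathbf R\to[0,1]$ that equals $1$ on $(-\infty,-2]$ and $0$ on $[-1,\infty)$. Put $\chi(x)=\chi_0(\epsilon\log|x|)$, with $\chi(0)=1$. The support of $\chi$ shrinks to $0$ as $\epsilon\to0$, and
$$|x|\,|\nabla\chi(x)|+|x|^2\|\nabla^2\chi(x)\|=O(\epsilon).$$
Define
$$K_1=K_0+\sum_{n=1}^{2\ell}\chi(\cdot-P_n)(Q_n-K_0).$$
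For small $\epsilon$ the summands have disjoint supports. Moreover, $Q_n-K_0=O(|x-P_n|^2)$, and its gradient is $O(|x-P_n|)$. So, almost everywhere, the Hessian of $K_1$ is within $O(\epsilon)$ of a convex combination of the Hessians of $K_0$ and $Q_n$. Hence $K_1\in\mathcal K(\sigma,\nu)$ for small $\epsilon$.

Let $K$ be the convolution of $K_1$ with a radial mollifier of sufficiently small support. Then $K$ is smooth, $K\in\mathcal K(\sigma,\nu)$, and $K'=Q_n'$ near $P_n$.

*Step 6: case (a).* Take $C=H$, $\Theta(x,y)=\langle w_1x,y-x\rangle$, $R_1x=w_2x$ and $T_n=I$. Then $Mx=w_1x$ and $\Omega=\{0\}$. Lemma 2.3(a) gives (1.3) and (1.4). The algorithm becomes
$$x_{n+1}=(1-2\alpha_n)Tx_n,\qquad T=(1+w_2)^{-1}S_1.$$
By (4.7) and Step 5, on a small disc about $P_{2n+1}$ we have
$$Tx=P_{2n-1}+c(x-P_{2n+1}),\qquad c=\frac{\sigma'}{(\nu'+w_1)(1+w_2)},\qquad|c|<1.$$
As long as the iterates stay in these discs, the distances $e_n=|x_n-P_{3-2n}|$ satisfy $e_{n+1}\le|c|e_n+L\alpha_n$. If $e_1$ and $\sup\alpha_n$ are small, the iterates stay there forever and $e_n\to0$. The sequence $P_{3-2n}$ has least period $\ell>1$.

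*Step 7: case (b).* Before fixing $\ell$, use (4.2) to choose $0<\rho'<a_0+b_0<\rho$ with $\rho'\operatorname{Re}v_j>\theta_j\rho|v_j|$. For large $\ell$ the same inequalities hold for $w_j$, and $\rho'<|P_n|<\rho$ for all $n$.

Define $F_j=0$ on $B(0,\theta_j\rho)$, and $F_jx=w_jx$ on the disjoint annulus $\rho'\le|x|\le\rho$. On each of these two sets, $F_j$ is inverse strongly monotone. For $x$ in the annulus and $y$ in the disc,
$$\langle F_jx-F_jy,x-y\rangle\ge\rho'\big(\rho'\operatorname{Re}w_j-\theta_j\rho|w_j|\big)>0.$$
Since $F_j$ is bounded, it is $\lambda$-inverse strongly monotone on the union for some $\lambda>0$. Equivalently, $I-2\lambda F_j$ is nonexpansive. By Kirszbraun's theorem, $F_j$ has a monotone Lipschitz extension to $H$.

Take $C=B(0,\rho)$, $\Theta(x,y)=\langle F_1x,y-x\rangle$, $R_1=F_2+N_C$ and $T_n=I$. The inclusions in (b) hold, and Lemma 2.3(c) gives (1.3) and (1.4). Near the cycle, the iteration is the same as in Step 6. $\square$

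**Remark 4.1** The cycle cannot be detected by freezing the Hessian. For large $\ell$, the data of case (a) give convergence for every *quadratic* kernel in $\mathcal K(\sigma,\nu)$.

To see this, let $K''=Q$ be constant, and regard $v_j$ as a real $2\times2$ matrix. By (4.6), uniformly in $Q$,
$$T=I-\frac h{a_0+b_0}(Q^{-1}v_1+v_2)+o(h).$$
The matrix $Q^{-1}v_1+v_2$ has positive trace. It is nonsingular, since $v_1,v_2$ lie in the open first quadrant and so $\langle(Q^{-1}v_1+v_2)x,v_1x\rangle>0$ for $x\ne0$. Its determinant is positive for scalar $Q$, and hence for all $Q$ by connectedness. By compactness, the real parts of its eigenvalues have a positive lower bound. Thus $T$ has spectral radius less than $1$ for large $\ell$.

**Theorem 4.2** *In each of the following cases there are data with $\Theta=0$, $\varphi=0$, $C$ bounded and $\operatorname{int}\Omega\ne\emptyset$ such that (1.2) converges to a point outside $\Omega$, for $x_1$ in a nonempty open set and every summable $\{\alpha_n\}$ with sufficiently small supremum.*

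(a) *$H=\mathbf R^2$, $K'=\operatorname{diag}(\sigma,\nu)$, and $\psi>\arcsin\theta_1+\arcsin\theta_2$ with $\theta_1,\theta_2\in(0,1)$. In this case the data also satisfy (1.3) and (1.4) with $\varepsilon_n=0$.*

(b) *$\dim H\ge2$, and $K\in\mathcal K(\sigma,\nu)$ is any kernel that is not the sum of a multiple of $\|\cdot\|^2$ and an affine function.*

*Proof* Let $x\ne y$, $m=K'x-K'y$ and $x'=y+4(x-y)$. Suppose that $p\in H$ and $\rho_1,\rho_2>0$ satisfy
$$\langle m,y-p\rangle>\rho_1\|m\|,\qquad\langle y-x,x'-p\rangle>\rho_2\|y-x\|.\tag{4.8}$$
Let $C$ be the closed convex hull of $B(p,\rho_1)\cup\{y\}$, and let $D$ be that of $B(p,\rho_2)\cup\{x'\}$. Take $R_1=N_C$, $T_1=P_D$ and $T_n=I$ for $n\ge2$. Then $\Omega=C\cap D$, and $U_n=\frac34I+\frac14P_D$ on $C$.

The second inequality in (4.8) gives $P_Dy=x'$, so $U_ny=x$. The first is strict, so $K'v-K'y\in N_C(y)$ for all $v$ near $x$. Thus $\Pi\equiv y$ near $x$. For $x_1$ near $x$ and small $\sup\alpha_n$, induction gives $u_n=y$ and $x_{n+1}=x-\alpha_n(y+x')$. So $x_n\to x$. Since $\langle m,x-y\rangle>0$, we have $x\notin C$. It remains to arrange (4.8).

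(a) The vector $v=(\sqrt\nu,\sqrt\sigma)$ makes the angle $\psi$ with $K'v$. Choose a unit vector $y$, on the same side of $v$ as $K'v$, whose angle with $v$ lies in the nonempty interval
$$\Big(\frac\pi2+\arcsin\theta_2,\ \frac\pi2+\psi-\arcsin\theta_1\Big).$$
Then $\langle K'v,y\rangle>\theta_1\|K'v\|$ and $\langle-v,y\rangle>\theta_2\|v\|$. Hence (4.8) holds with $p=0$, $\rho_j=\theta_j$ and $x=y+\epsilon v$ for small $\epsilon>0$. Since $C\subset B(0,1)$, Lemma 2.3(c) gives (1.3), and Lemma 2.3(b) gives (1.4).

(b) Suppose that $K'x-K'y=c(x,y)(x-y)$ for all $x\ne y$. Summing around a nondegenerate triangle shows that $c$ has the same value on its three sides. As $\dim H\ge2$, it follows that $c$ is constant, contrary to the assumption on $K$. So $m$ and $x-y$ are linearly independent for some $x,y$. We can then choose $p$ to make both left sides of (4.8) positive, and take $\rho_1,\rho_2$ small. $\square$

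Combining these examples with Section 3 and Lemma 2.1, we obtain the following.

**Corollary 4.1** *Consider algorithm (1.2) under (A1)–(A5), in all real Hilbert spaces.*

(a) *Fix $\theta_1,\theta_2\in(0,1)$. The algorithm converges strongly to a solution for every $K\in\mathcal K(\sigma,\nu)$, every starting point and all data with strongly monotone $M$ satisfying (1.3) and (1.4) if and only if*
$$\frac\nu\sigma\le\frac{1+\theta_1}{1-\theta_1}\cdot\frac{1+\theta_2}{1-\theta_2}.$$

(b) *For every $\kappa>1$, the constant $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ in Corollary 3.1 cannot be lowered.*

(c) *For every $\epsilon>0$, convergence can fail in the plane with strongly monotone linear data and with all resolvents $S_r$ being $(1+\epsilon)$-Lipschitz.*

*Proof* Part (a) follows from Theorems 3.1 and 4.1(a). Part (b) follows from Theorem 4.1(b) with $\theta_1=\theta_2$. For (c), apply Theorem 4.1(a) with $\kappa=1+\epsilon$ and small $\theta_1,\theta_2$, and use Lemma 2.1. $\square$
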